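# STATIONARY POINTS OF THE REGULARIZED PERIMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms built on Amstutz's regularized perimeter $\mathrm{Per}_\varepsilon$ stop at sets satisfying a sign condition on the topological derivative. These sets need not be minimizers. We describe their limits as $\varepsilon\to0$, for the second order filter, in the interior of the design domain, and in every dimension $N\ge2$. We assume that the regularized perimeters are locally bounded and that the topological derivative of the rest of the objective is bounded in $W^{1,q}_{\rm loc}$, $q>N$. Along a subsequence, the boundaries then converge locally in the Hausdorff sense to a closed $(N-1)$-rectifiable set, which is in equilibrium under a uniformly elliptic tangential tension. If the regularized perimeters converge to the perimeter of the limit, this equilibrium is the classical mean curvature condition. Examples show that otherwise the classical condition can fail, and that the tension can be noninteger or, for $N\ge3$, anisotropic. The main tool is a monotonicity formula for stress tensors which uses no maximum principle.

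**1. Introduction.** Perimeter penalization is a standard remedy for the ill-posedness of optimal design problems, but the perimeter has no topological derivative. Amstutz [2] replaced it by a functional $\mathrm{Per}_\varepsilon$ which has one. He proved that $\mathrm{Per}_\varepsilon(\Omega)\to\mathrm{Per}(\Omega)$ for each $\mathcal C^2$ domain, and proposed to solve the first order optimality conditions of the regularized problem for a sequence of parameters tending to zero. Pointwise convergence says nothing about the sets obtained in this way. Neither does $\Gamma$-convergence, which is established in [3] for a related functional. The purpose of this paper is to find out what these sets converge to.

For the scalar Allen–Cahn energy the corresponding question is settled. Luckhaus and Modica [15] treated the case where the energies converge to the perimeter. Without this assumption, Hutchinson and Tonegawa [12] showed that critical points converge to integral varifolds, and Röger and Tonegawa [17] recovered the exact curvature condition for Sobolev forcing terms. The unconditional theory rests on a monotonicity formula, derived from a gradient bound of Modica type [16] and thus from the maximum principle. For thresholding energies, the analysis of [14] assumes convergence of the energies. In the absence of a maximum principle, the closest result known to us is Bethuel's theorem on Allen–Cahn systems [6], which is two-dimensional. The work on higher order energies that we know of concerns $\Gamma$-limits; see [7] and the references therein. The regularized perimeter is such a higher order energy, and its interaction kernel changes sign.

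We now fix the setting. Let $N\ge2$, and let $D$ be a bounded Lipschitz domain of $\mathbb R^N$ or the whole space. Given a measurable set $\Omega\subset D$ with characteristic function $u$, the direct and adjoint states of [2] solve

$$-\varepsilon^2\Delta v_\varepsilon+v_\varepsilon=u,\qquad -\varepsilon^2\Delta p_\varepsilon+p_\varepsilon=v_\varepsilon-u\qquad\text{in }D. \tag{1.1}$$

Homogeneous Neumann conditions are imposed if $D$ is bounded, and the bounded solutions are taken otherwise. In both cases $0\le v_\varepsilon\le1$ and $|p_\varepsilon|\le1$. The energy measure, the regularized perimeter, and its topological derivative are

$$\mu_\varepsilon=\frac4\varepsilon(u-v_\varepsilon)^2dx,\qquad \mathrm{Per}_\varepsilon(\Omega)=\mu_\varepsilon(D),\qquad \mathrm{Per}'_\varepsilon(\Omega)=\frac4\varepsilon\,[1+2(p_\varepsilon-v_\varepsilon)].$$

Given a function $g$, we call $\Omega$ *$(\varepsilon,g)$-stationary* if

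$$g+\mathrm{Per}'_\varepsilon(\Omega)\le0\ \text{ a.e. in }\Omega,\qquad g+\mathrm{Per}'_\varepsilon(\Omega)\ge0\ \text{ a.e. in }D\setminus\Omega. \tag{1.2}$$

For an objective $I+\alpha\mathrm{Per}_\varepsilon$ and $g=I'(\Omega)/\alpha$, these are the conditions (5.7) of [2].

No regularity of $\Omega$ is assumed. We write $\partial\Omega$ for the set of points whose neighborhoods all meet both $\Omega$ and its complement in positive measure, and $\partial^*\Omega$ for the reduced boundary. The first result requires no bound on the energy.

THEOREM 1.1. *There exists $c_N>0$, depending only on $N$, with the following property. Let $q>N$, $M>0$, and $K\subset D'\subset\subset D$, with $K$ compact and $D'$ open. There exists $r_0>0$ such that every $(\varepsilon,g)$-stationary set with $\|g\|_{W^{1,q}(D')}\le M$ satisfies*

$$\mu_\varepsilon(B(x,r))\ge c_Nr^{N-1}\qquad\text{whenever } x\in\partial\Omega\cap K\text{ and }\varepsilon\le r\le r_0.$$

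Thus a stationary set cannot contain isolated droplets or filaments of width $\varepsilon$. The estimate leads to our main theorem.

THEOREM 1.2. *Let $\varepsilon\to0$ along a sequence, and let $\Omega_\varepsilon$ be $(\varepsilon,g_\varepsilon)$-stationary. Assume that $g_\varepsilon\rightharpoonup g$ in $W^{1,q}_{\rm loc}(D)$, $q>N$, and that the measures $\mu_\varepsilon$ are locally bounded in $D$. Then the following holds for a subsequence.*

(i) *There is a relatively closed $(N-1)$-rectifiable set $\Sigma\subset D$ such that $\mu_\varepsilon\rightharpoonup\theta\,\mathcal H^{N-1}\llcorner\Sigma$, where $\theta$ is bounded below by a positive constant depending only on $N$.*

(ii) *The boundaries converge to $\Sigma$ locally in the Hausdorff sense: each point of $\Sigma$ is a limit of points $x_\varepsilon\in\partial\Omega_\varepsilon$, and each cluster point in $D$ of such points lies in $\Sigma$. The sets $\Omega_\varepsilon$ converge in $L^1_{\rm loc}(D)$ to a set $\Omega$ of locally finite perimeter, which is a union of components of $D\setminus\Sigma$.*

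(iii) *Let $\nu$ be a unit normal to $\Sigma$. There is a field $\tau$ of symmetric matrices on $\Sigma$ such that*

$$\tfrac19\theta\,(\mathrm{Id}-\nu\otimes\nu)\le\tau\le\theta\,(\mathrm{Id}-\nu\otimes\nu), \tag{1.3}$$

$$\int_\Sigma\tau:\nabla X\,d\mathcal H^{N-1}+\int_\Omega\mathrm{div}(gX)\,dx=0\qquad\forall X\in\mathcal C^1_c(D,\mathbb R^N). \tag{1.4}$$

(iv) *Almost everywhere on $\partial^*\Omega\cap D$ we have $\theta\ge1$ and $(N-1)\theta-\mathrm{tr}\,\tau\le4(\theta-1)$.*

(v) *If $\mathrm{Per}_\varepsilon(\Omega_\varepsilon)$ converges to the relative perimeter of $\Omega$ in $D$, supposed finite, then $\mathcal H^{N-1}(\Sigma\setminus\partial^*\Omega)=0$ and*

$$\int_{\partial^*\Omega}(\mathrm{Id}-\nu\otimes\nu):\nabla X\,d\mathcal H^{N-1}+\int_\Omega\mathrm{div}(gX)\,dx=0\qquad\forall X\in\mathcal C^1_c(D,\mathbb R^N). \tag{1.5}$$

Equation (1.5) is the optimality condition for the exact perimeter. For $N=2$ the tension $\tau$ is a scalar, and (1.4) says that it defines a rectifiable varifold with locally bounded curvature, stationary if $g=0$. In contrast with [12, 17], one cannot expect integer densities or (1.5) in general.

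THEOREM 1.3. *Let $D=\mathbb R^N$. Both of the following situations occur under the assumptions of Theorem* 1.2.

(a) *The limit $\Omega$ is the unit ball, $\Sigma=\partial\Omega$, and $\theta$ is a constant $\theta_*\in\,]3,4[$. The $g_\varepsilon$ are constants converging to $-(N-1)\theta_*$, so that* (1.5) *fails.*

(b) *For $N\ge3$: $g_\varepsilon=0$, $\Sigma$ is a hyperplane, and $\tau$ is not a multiple of $\mathrm{Id}-\nu\otimes\nu$.*

The proof of Theorem 1.1 has two ingredients. The first is that, for an arbitrary set, the locally averaged stress tensor of $\mathrm{Per}_\varepsilon$ has a positive trace on every two-dimensional plane. This comes from the triangle inequality, used as in Esedoḡlu and Otto [10]. The second is a monotonicity formula along the heat flow for all tensors with this property.

Rank conditions on a stress are known to give dimension bounds and rectifiability [4, 8]. Rectifiability is obtained there only where the density is positive, which is precisely what we have to prove. Lower density bounds without monotonicity were obtained in [9] for surfaces in $\mathbb R^3$ and integrands close to the area. The idea of following powers of heat extensions is borrowed from [5, 18]. We also recall related work of Gennaioli and Rindler on Bouchitté's vanishing mass conjecture, which we have not been able to consult. We claim no priority for the general principle that rank conditions prevent concentration.

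Section 2 contains the monotonicity formula, and section 3 the study of the stress tensor. Theorems 1.1, 1.2, and 1.3 are proved in sections 4, 5, and 6, respectively. Two auxiliary computations are placed in the appendices.

**2. A monotonicity formula for stress tensors.** We denote by $\lambda_1\le\dots\le\lambda_N$ the eigenvalues of a symmetric matrix $P$ and by $|P|$ its Frobenius norm. We write $P_{ee}=Pe\cdot e$ and $B_r=B(0,r)$. For $\kappa>0$, let

$$\mathcal K_\kappa=\{P\text{ symmetric},\ |P|\le1,\ \lambda_1+\lambda_2\ge\kappa\}.$$

This set is convex, because $\lambda_1+\lambda_2$ is the minimum of $P_{e_1e_1}+P_{e_2e_2}$ over orthonormal pairs.

Let $m\ge0$ be bounded, compactly supported, and not a.e. zero. Let $P_0:\mathbb R^N\to\mathcal K_\kappa$ be measurable, and assume that

$$\mathrm{div}(mP_0)=mh_0,\qquad\int m|h_0|^4<\infty.$$

For $t>0$ we define $\rho$, $P$, and $h$ by

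$$\rho=e^{t\Delta}m,\qquad\rho P=e^{t\Delta}(mP_0),\qquad\rho h=e^{t\Delta}(mh_0).$$

Unless otherwise stated, the constants of this section depend only on $N$ and $\kappa$.

THEOREM 2.1. *There exist $a\in\,]0,1/(2N)]$ and $C>0$ such that the function*

$$\mathcal E(t)=t^{-a/2}\int\rho^{1-a}\Big(1+\frac{|P|^2}{16}\Big)dx$$

*satisfies $\mathcal E'(t)\le Ct^{-a/2}\int\rho^{1-a}|h|^2dx$.*

**2.1. Pointwise identities.** Set $f=\log\rho$. For fixed $(x,t)$, let $\mathbb E$ be the mean with respect to the probability measure proportional to $e^{-|x-y|^2/4t}m(y)dy$. Then $P=\mathbb EP_0\in\mathcal K_\kappa$, $h=\mathbb Eh_0$, and $\nabla f=(\mathbb Ey-x)/2t$.

For a fixed vector $e$, put $Y_e=(y-\mathbb Ey)\cdot e/2t$. We have $\partial_e\mathbb EF=\mathbb E[Y_eF]$ for every bounded $F(y)$. With $Q=\nabla^2f+\mathrm{Id}/2t$, this gives

$$Q_{ee}=\mathbb EY_e^2,\qquad\partial_e^2P=\mathbb E[Y_e^2(P_0-P)].$$

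Therefore

$$Q\ge0,\qquad|\partial^2_eP|\le2Q_{ee}. \tag{2.1}$$

The first inequality is the Euclidean case of Hamilton's estimate [11].

Locally uniformly in $t$, the function $\rho$ has Gaussian decay, $\nabla f$ grows at most linearly, and $\nabla^2f$, $\nabla P$, $\nabla^2P$ are bounded. This justifies the differentiations and integrations by parts below. Finally,

$$\partial_tP=\Delta P+2\nabla f\cdot\nabla P,\qquad P\nabla f=h-\mathrm{div}\,P. \tag{2.2}$$

**2.2. Proof of Theorem 2.1.** Let $a\le1/(2N)$, $\beta=1-a$, $\Phi=1+|P|^2/16$, and $\mathcal R=|\nabla P|^2+|h|^2$. We shall repeatedly use the formula

$$\beta\int\rho^\beta\,V\cdot\nabla f=-\int\rho^\beta\,\mathrm{div}\,V. \tag{2.3}$$

By (2.2), $\partial_t\Phi=\Delta\Phi+2\nabla f\cdot\nabla\Phi-|\nabla P|^2/8$. Together with $\partial_t\rho=\Delta\rho$, this yields

$$t^{a/2}\mathcal E'(t)=a\Big(S-\int\rho^\beta\frac{\Phi}{2t}\Big)-\frac18\int\rho^\beta|\nabla P|^2,\qquad S=\int\rho^\beta\big(\beta\Phi|\nabla f|^2+2\nabla f\cdot\nabla\Phi\big).$$

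It suffices to prove that

$$S\le\int\rho^\beta\Big(\frac\Phi{2t}+C_1\mathcal R\Big) \tag{2.4}$$

with $C_1$ independent of $a$, and then to take $a\le1/(8C_1)$.

*Step* 1: *the degenerate direction.* Choose $\eta\in\mathcal C_c^\infty(]-\kappa/4,\kappa/4[)$ with $0\le\eta\le1$ and $\eta=1$ on $[-\kappa/8,\kappa/8]$. We always have $\lambda_2\ge\kappa/2$. On the open set $\{|\lambda_1|<\kappa/4\}$ the eigenvalue $\lambda_1$ is therefore simple. It has locally a smooth unit eigenvector $n$, and $|\nabla\lambda_1|+|\nabla n|\le C|\nabla P|$. The fields

$$\Pi=\eta(\lambda_1)\,n\otimes n,\qquad Z=\eta(\lambda_1)\big(n\,\mathrm{div}\,n-(n\cdot\nabla)n\big)$$

do not depend on the sign of $n$, and extend smoothly by zero.

By (2.2), the component of $\nabla f$ along any eigenvector with $|\lambda_i|\ge\kappa/8$ is $O(\mathcal R^{1/2})$. Since $|\nabla\Phi|\le|\nabla P|$, it follows that

$$S=\int\rho^\beta\big(\beta\Phi\,\Pi\nabla f\cdot\nabla f+2\,\Pi\nabla f\cdot\nabla\Phi+O(\mathcal R)\big).$$

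Apply (2.3) first to $V=\Phi\Pi\nabla f$ and then to $V=\Pi\nabla\Phi$. As $\mathrm{div}\,\Pi\cdot\nabla\Phi=O(\mathcal R)$, we obtain

$$S=\int\rho^\beta\Big(-\Phi\,\Pi:\nabla^2f-\frac1\beta\,\Pi:\nabla^2\Phi-\Phi\,\mathrm{div}\,\Pi\cdot\nabla f+O(\mathcal R)\Big). \tag{2.5}$$

*Step* 2: *the second derivatives.* We have $-\Pi:\nabla^2f\le1/2t-\Pi:Q$. By (2.1),

$$-\partial_e^2\Phi\le\tfrac18|P|\,|\partial_e^2P|\le\tfrac14Q_{ee},$$

so that $-\Pi:\nabla^2\Phi\le\frac14\Pi:Q$. Since $1/(4\beta)\le1\le\Phi$ and $\Pi:Q\ge0$, the first two terms in (2.5) add up to at most $\Phi/2t$.

*Step* 3: *the term that is linear in $\nabla P$.* We have

$$\mathrm{div}\,\Pi-Z=\eta'(\lambda_1)(n\cdot\nabla\lambda_1)\,n+2\eta(\lambda_1)(n\cdot\nabla)n.$$

The first vector on the right vanishes unless $|\lambda_1|\ge\kappa/8$, and the second is orthogonal to $n$. By Step 1, $(\mathrm{div}\,\Pi-Z)\cdot\nabla f=O(\mathcal R)$. Next, the classical null Lagrangian identity

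$$\mathrm{div}\big(n\,\mathrm{div}\,n-(n\cdot\nabla)n\big)=(\mathrm{div}\,n)^2-\mathrm{tr}\big((\nabla n)^2\big)$$

shows that $\mathrm{div}(\Phi Z)=O(|\nabla P|^2)$. Formula (2.3) with $V=\Phi Z$ then gives

$$\Big|\int\rho^\beta\Phi\,\mathrm{div}\,\Pi\cdot\nabla f\Big|\le C\int\rho^\beta\mathcal R.$$

This proves (2.4). $\square$

**2.3. Comparison of two scales.** We shall use Theorem 2.1 in the following form.

COROLLARY 2.2. *For each $H>0$ there exist $r_*$ and $C$, depending on $N,\kappa,H$, with the following property. If $r\ge r_*$, $m$ vanishes outside $B_{2r}$, and $\int m|h_0|^4\le Hr^{-4}\int m$, then*

$$r^{(N-1)a}\Big(\int m\Big)^{1-a}\le C\int(e^{\Delta}m)^{1-a}.$$

*Proof.* Let $\bar m=\int m$ and $t\le r^2$. Since $\int\rho e^{|x|/r}\le C\bar m$, Hölder's inequality gives $\int\rho^{1-2a}\le C\bar m^{1-2a}r^{2Na}$. Jensen's inequality gives $\int\rho|h|^4\le\int m|h_0|^4$. By the Cauchy–Schwarz inequality,

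$$\int\rho^{1-a}|h|^2\le CH^{1/2}r^{Na-2}\bar m^{1-a}.$$

On the other hand, $\rho\le t^{-N/2}\bar m$ implies $\mathcal E(t)\ge t^{(N-1)a/2}\bar m^{1-a}$. For $r^{-2}\le\delta\le1$, we integrate Theorem 2.1 from $1$ to $\delta r^2$ and find

$$\big(\delta^{(N-1)a/2}-CH^{1/2}\delta^{1-a/2}\big)\,r^{(N-1)a}\bar m^{1-a}\le\mathcal E(1).$$

As $Na<2$, the bracket is positive for some small $\delta$. Take $r_*=\delta^{-1/2}$. $\square$

**3. The stress tensor of the regularized perimeter.** In this section $\varepsilon=1$, and $u$ is the characteristic function of an arbitrary measurable set $\Omega\subset\mathbb R^N$. Let $\Gamma$ be the fundamental solution of $-\Delta+1$. It is positive and radially decreasing, it has integral one, and $(\Gamma+|\nabla\Gamma|)e^{|z|/2}$ is integrable. We set

$$v=\Gamma*u,\qquad w=u-v,\qquad p=-\Gamma*w,\qquad\phi=1+2(p-v).$$

Thus $\phi=1-2G*u$, where $G=2\Gamma-\Gamma*\Gamma$. The stress tensor is

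$$T=\big(w^2+2wp-2\nabla v\cdot\nabla p\big)\mathrm{Id}+2\big(\nabla v\otimes\nabla p+\nabla p\otimes\nabla v\big). \tag{3.1}$$

**3.1. A conservation law.** Although (1.2) comes from topological perturbations, it also implies stationarity under deformations.

LEMMA 3.1. *Let $O$ be open and $\gamma\in W^{1,1}_{\rm loc}(O)$. Suppose that*

$$\phi+\gamma\le0\ \text{ a.e. in }O\cap\Omega,\qquad\phi+\gamma\ge0\ \text{ a.e. in }O\setminus\Omega. \tag{3.2}$$

*Then, in $O$,*

$$\mathrm{div}(T+\gamma u\,\mathrm{Id})=u\nabla\gamma,\qquad\mathrm{div}(T+\gamma w\,\mathrm{Id})=w\nabla\gamma-\gamma\nabla v.$$

*Proof.* Since $u^2=u$, we have $w^2+2wp=u\phi+v^2-2vp$. Using $\Delta v=v-u$ and $\Delta p=p-v+u$, we find

$$\mathrm{div}\,T=\nabla(u\phi+v^2-2vp)+2\Delta p\,\nabla v+2\Delta v\,\nabla p=\nabla(u\phi)-u\nabla\phi.$$

By (3.2), $u(\phi+\gamma)=\min(\phi+\gamma,0)$. The gradient of this function is $u\nabla(\phi+\gamma)$, because $\nabla(\phi+\gamma)$ vanishes a.e. on $\{\phi+\gamma=0\}$. The first identity follows. The second is obtained by subtracting $\nabla(\gamma v)$. $\square$

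**3.2. A local symbolic calculus.** Let $\mathcal A$ be the convolution algebra of real measures $k$ such that $\int e^{|z|/2}d|k|<\infty$, and let $\mathcal A_0$ consist of those with total mass zero. The symbol of $k$ is $\hat k(\xi)=\int e^{-i\xi\cdot z}dk(z)$. For $\sigma=\hat k$ with $k\in\mathcal A_0$, we write

$$[\sigma]=u\,(k*u).$$

For $R\ge8$, let $\omega$ be the probability density proportional to $e^{-|x|/R}$. It satisfies $|\nabla\omega|\le\omega/R$ and

$$|\omega(x+z)-\omega(x)|\le8R^{-1}e^{|z|/8}\omega(x). \tag{3.3}$$

We write $F\succeq F'$ if $\omega*(F-F')\ge-CR^{-1}\,\omega*|w|$ everywhere, with $C$ independent of $u$ and $R$. We write $F\simeq F'$ if this holds in both directions. Finally, put

$$s(\xi)=\frac{|\xi|^2}{1+|\xi|^2},\qquad\tilde s(\xi)=s(\xi/2)=\frac{s}{4-3s}.$$

LEMMA 3.2. *Let $k\in\mathcal A_0$ and $l\in\mathcal A$. Then*

(a) *$\omega*|k*u|\le C\,\omega*|w|$, with $C$ independent of $u$ and $R$;*

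(b) *$(l*u)(k*u)\simeq[\,\overline{\hat l}\,\hat k\,]$;*

(c) *$2[s]\simeq|w|$;*

(d) *$[2\tilde s-s]\succeq0$.*

*Proof.* (a) Let $\delta_z=\omega*|u(\cdot+z)-u|$. Since $u$ is binary, $\omega*|w|=\int\Gamma(z)\delta_z\,dz$. Moreover $\delta_{y+z}\le\delta_y+e^{|y|/8}\delta_z$. For $|z|\le1$, we average the inequality $\delta_z\le\delta_y+e^{1/8}\delta_{z-y}$ over $y\in B_1$ and obtain $\delta_z\le C\,\omega*|w|$. Cutting a general $z$ into steps of length at most one gives

$$\delta_z\le Ce^{|z|/4}\,\omega*|w|. \tag{3.4}$$

As $k$ has mass zero, (a) follows.

(b) Let $F=k*u$. The two sides are the integrals against $dl(z)$ of $u(\cdot-z)F$ and of its translate $uF(\cdot+z)$. By (3.3), the convolutions of these two functions with $\omega$ differ by at most $8R^{-1}e^{|z|/8}\,\omega*|F|$. Now use (a).

(c) We have $2[s]-|w|=2uw-(2u-1)w=-\Delta v$, and $|\omega*\Delta v|\le R^{-1}\omega*|\nabla v|$. Use (a) again.

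(d) Put $b_z=u\,(1-u(\cdot+z))$. Then $[s]=\int\Gamma(z)b_z\,dz$ and $[\tilde s]=\int\Gamma(z)b_{z/2}\,dz$. Since $u$ is binary, $b_z\le b_{z/2}+b_{z/2}(\cdot+z/2)$. By (3.3),

$$\omega*b_z\le2\,\omega*b_{z/2}+8R^{-1}e^{|z|/16}\delta_{z/2}.$$

We integrate against $\Gamma$ and use (3.4). $\square$

Let $\mathcal S$ be the class of finite sums $\sum|\hat k_i|^2$ with $k_i\in\mathcal A$. It is stable under sums and products. By Lemma 3.2(b),

$$\sigma\in\mathcal S,\quad\sigma(0)=0\qquad\Longrightarrow\qquad[\sigma]\succeq0. \tag{3.5}$$

The class contains $s(1-s)=\sum_i|\widehat{\partial_i\Gamma}|^2$. Hence it contains $s=s^2+s(1-s)$, $1-s=(1-s)^2+s(1-s)$, and, by dilation, $\tilde s$.

**3.3. Positivity on planes.** The stress tensor is not nonnegative in general, but it has the following weaker property.

PROPOSITION 3.3. *We have $\omega*|T|\le C\,\omega*|w|$ and, uniformly over orthonormal pairs $(e_1,e_2)$,*

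$$T_{e_1e_1}+T_{e_2e_2}\succeq\tfrac19[s]\simeq\tfrac1{18}|w|.$$

*Proof.* The first bound follows from Lemma 3.2(a), all the factors in (3.1) being bounded.

The functions $v$, $w$, $p$ are obtained from $u$ through the symbols $1-s$, $s$, $-s(1-s)$. For a unit vector $e$, set

$$\sigma_e=s(1-s)^2(\xi\cdot e)^2\in\mathcal S.$$

The sum of the $\sigma_e$ over an orthonormal basis is $s^2(1-s)$. Lemma 3.2(b) gives $w^2\simeq[s^2]$, $\partial_ev\,\partial_ep\simeq-[\sigma_e]$, and $wp\simeq\nabla v\cdot\nabla p$. Therefore

$$T_{ee}\simeq[s^2-4\sigma_e]. \tag{3.6}$$

Completing $(e_1,e_2)$ to an orthonormal basis and using (3.5), we get

$$T_{e_1e_1}+T_{e_2e_2}\succeq[2s^2-4s^2(1-s)]=2\,[2s^3-s^2].$$

We now use the identity

$$2s^3-s^2=\frac{s}{18}+\frac12(2\tilde s-s)+\Big(s-\frac13\Big)^2\tilde s\,\big(1+6(1-s)\big),$$

which is checked by multiplying by $4-3s$. The second term on the right is handled by Lemma 3.2(d), and the third by (3.5). The constants do not depend on $(e_1,e_2)$, by rotation invariance. $\square$

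**4. The density estimate.** We keep the notation of section 3, and set $E(r)=\int_{B_r}w^2$ and $d(x)=\mathrm{dist}(x,\partial\Omega)$. Constants depend only on $N$ and on any parameter shown as an index. Since $u$ is a.e. constant in $B(x,d(x))$,

$$|k*u|\le C_ke^{-d/2}\quad\text{a.e.}\qquad\forall k\in\mathcal A_0. \tag{4.1}$$

**4.1. The microscopic scale.** We first show that each boundary point of a stationary set carries a definite amount of energy.

LEMMA 4.1. *Suppose that* (3.2) *holds near a point $y\in\partial\Omega$, with $\gamma$ continuous and $|\gamma(y)|\le1/2$. Then $|w|\ge c_1>0$ a.e. in $B(y,2)$.*

*Proof.* By continuity, $\phi(y)+\gamma(y)=0$. Hence $G*u(y)\ge1/4$ and $G*(1-u)(y)\ge1/4$. As $G$ is integrable, there are $c,R_0>0$ such that $\Omega$ and its complement both have measure at least $c$ in $B(y,R_0)$. Since $\Gamma$ is bounded below on $B_{R_0+2}$, both $v$ and $1-v$ are bounded below in $B(y,2)$. $\square$

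**4.2. Propagation to large scales.** The next statement is Theorem 1.1 in rescaled form.

PROPOSITION 4.2. *Let $\bar r\ge2$ and $0\in\partial\Omega$. Suppose that* (3.2) *holds in $B_{\bar r}$, where $\gamma\in W^{1,1}(B_{\bar r})$ is continuous and*

$$|\gamma|\le1/\bar r,\qquad\int_{B(y,1)\cap B_{\bar r}}|\nabla\gamma|\le1/\bar r\quad\forall y\in\mathbb R^N.$$

*Then $E(r)\ge cr^{N-1}$ for $1\le r\le\bar r$.*

*Proof.* We claim that there are $r_1\ge10$ and $c_2>0$ such that

$$r_1\le r\le\bar r/8,\quad E(8r)\le8^{N-1}E(r)\qquad\Longrightarrow\qquad E(r)\ge c_2r^{N-1}. \tag{4.2}$$

Granting this, the ratio $\Theta(r)=r^{1-N}E(r)$ satisfies $\Theta(8r)\ge\min(\Theta(r),8^{1-N}c_2)$ for $r_1\le r\le\bar r/8$. Lemma 4.1 bounds $\Theta$ from below on $[1,8r_1]$, and the proposition follows by induction. We now prove (4.2).

*Step* 1: *choice of $m$ and $P_0$.* By Proposition 3.3, we can fix $R=R(N)$ such that $\omega*(T_{e_1e_1}+T_{e_2e_2})\ge\frac1{20}\,\omega*|w|$ for all orthonormal pairs. Let $\tilde T=T+\chi_{B_{4r}}\gamma w\,\mathrm{Id}$, and choose $C_0$ so that

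$$\omega*|\tilde T|\le W:=C_0\,\omega*|w|.$$

Since $|\gamma|\le1/80$, we have $\omega*\tilde T=WP_0$, where $P_0$ takes values in $\mathcal K_\kappa$ and $\kappa=1/(40C_0)$. Let $\zeta$ be a cutoff function equal to one on $B_{3r/2}$ and supported in $B_{2r}$, with $|\nabla\zeta|\le C/r$. We set $m=\zeta^4W$. Then

$$\int m\ge c\int_{B_r}|w|\ge cE(r). \tag{4.3}$$

*Step* 2: *upper bounds.* Let $d'$ be the distance to $\partial\Omega\cap\overline B_{4r}$. It coincides with $d$ on $B_{2r}$, because $0\in\partial\Omega$. Applying Lemma 4.1 at a nearest point, we have for $\lambda>0$

$$e^{-\lambda d'(x)}\le C_\lambda\int_{B_{8r}}e^{-\lambda|x-z|}w(z)^2dz,\qquad\text{hence}\qquad\int_{\mathbb R^N}e^{-\lambda d'}\le C_\lambda E(8r). \tag{4.4}$$

By (4.1), $W\le Ce^{-d/2R}$. Thus $m$ and $e^\Delta m$ are bounded by $Ce^{-d'/2R}$ on $\mathbb R^N$. It follows that

$$\int_{B_{2r}}W+\int(e^\Delta m)^{1-a}\le CE(8r). \tag{4.5}$$

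*Step* 3: *the divergence.* For a.e. $x\in B_{4r}$ we have $|w(x)|\le C\int_{B(x,1)}|w|$. If $d(x)<1$, this follows from Lemma 4.1. Otherwise $\Delta|w|=|w|$ in $B(x,1)$, and it is the mean value inequality. Combining this bound with the assumptions on $\gamma$ and Lemma 3.2(a), we obtain

$$\omega*\big(\chi_{B_{4r}}|w\nabla\gamma-\gamma\nabla v|\big)\le CW/r.$$

Let $\eta$ be a cutoff function equal to one on $B_{3r}$ and supported in $B_{4r}$, with $|\nabla\eta|\le1$. We write

$$\mathrm{div}(WP_0)=\omega*(\eta\,\mathrm{div}\,\tilde T)+\omega*(\tilde T\nabla\eta)+\mathrm{div}\big(\omega*((1-\eta)\tilde T)\big).$$

By Lemma 3.1, the first term is at most $CW/r$. The other two are bounded by $C\,\omega*(\chi_{\mathbb R^N\setminus B_{3r}}|\tilde T|)$, which is at most $C\min(W,e^{-r/2R})$ on $B_{2r}$. Hence $\mathrm{div}(mP_0)=mh_0$, where

$$|h_0|\le\frac C{r\zeta}+C\min\Big(1,\frac{e^{-r/2R}}W\Big)\qquad\text{on }\{\zeta>0\}.$$

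Using (4.5) and $E(8r)\ge c$, we deduce

$$\int m|h_0|^4\le Cr^{-4}E(8r)+Cr^Ne^{-r/2R}\le Cr^{-4}E(8r).$$

*Step* 4: *conclusion.* Under the hypothesis of (4.2), the last bound and (4.3) give $\int m|h_0|^4\le Hr^{-4}\int m$, with $H=H(N)$. We take $r_1\ge r_*$. Corollary 2.2, (4.3), and (4.5) then yield

$$r^{(N-1)a}E(r)^{1-a}\le CE(r),$$

which proves (4.2). $\square$

**4.3. Proof of Theorem 1.1.** By Appendix A, we may replace the states in $D'$ by the whole-space states. This changes $g$ in $\mathcal C^1$ norm, and the density of $\mu_\varepsilon$ in supremum norm, by $O(e^{-c/\varepsilon})$. Given $x\in\partial\Omega\cap K$, the set $(\Omega-x)/\varepsilon$ then satisfies (3.2) with $\gamma(y)=\frac\varepsilon4g(x+\varepsilon y)$.

Let $r'<\frac12\mathrm{dist}(K,\partial D')$ and $\varepsilon\le1$. On $B_{r'/\varepsilon}$, Morrey's inequality gives $|\gamma|\le C'\varepsilon$. Hölder's inequality bounds the integral of $|\nabla\gamma|$ over unit balls by $C'\varepsilon^{2-N/q}\le C'\varepsilon$. Here $C'$ depends only on the data. If also $r'\le1/C'$ and $\varepsilon\le r'/2$, Proposition 4.2 applies with $\bar r=r'/\varepsilon$. Scaling back, we obtain

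$$\mu_\varepsilon(B(x,r))\ge4cr^{N-1}-O(e^{-c/\varepsilon})\,r^N\qquad\text{for }\varepsilon\le r\le r'.$$

It remains to take $r_0$ small enough. $\square$

**5. Passage to the limit.** We now prove Theorem 1.2. By Appendix A we again work with the whole-space states. An index $\varepsilon$ refers to the objects of sections 3 and 4, built from $u_\varepsilon=\chi_{\Omega_\varepsilon}$ with kernels rescaled by $\varepsilon$.

**5.1. Compactness and convergence of the boundaries.** Lemma 4.1 and the energy bound, used as in (4.4), give $\int_Ke^{-d_\varepsilon/2\varepsilon}\le C\varepsilon$ for each compact set $K\subset D$. By (4.1),

$$\|k_\varepsilon*u_\varepsilon\|_{L^1(K)}\le C_{k,K}\,\varepsilon\qquad\forall k\in\mathcal A_0. \tag{5.1}$$

In particular, $u_\varepsilon-v_\varepsilon\to0$ in $L^1_{\rm loc}$ and $\nabla v_\varepsilon$ is bounded in $L^1_{\rm loc}$. After extraction,

$$u_\varepsilon\to u=\chi_\Omega\in BV_{\rm loc}(D),\qquad\mu_\varepsilon\rightharpoonup\mu,\qquad\frac4\varepsilon T_\varepsilon\,dx\rightharpoonup\mathbf T.$$

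Let $\Sigma$ be the support of $\mu$ in $D$. If a ball $B(x,r)\subset D$ misses $\partial\Omega_\varepsilon$ along a subsequence, then $\mu(B(x,r/2))=0$ by (4.1). Hence each point of $\Sigma$ is a limit of boundary points. Conversely, at any cluster point $x\in D$ of boundary points, Theorem 1.1 gives $\mu(\overline B(x,r))\ge c_Nr^{N-1}$ for small $r$.

This proves the Hausdorff convergence and shows that the density bound holds at every point of $\Sigma$. By [1, Theorem 2.56],

$$\mathcal H^{N-1}\llcorner\Sigma\le C(N)\,\mu. \tag{5.2}$$

The function $u$ is locally constant off the Lebesgue null set $\Sigma$, so (ii) is proved.

**5.2. The limit stress.** By (5.1), we may assume that $\frac4\varepsilon[\sigma]_\varepsilon$ converges to a measure $\mu[\sigma]$ for every $\sigma$ in the span of a prescribed countable family of symbols. Two rules apply. For $k\in\mathcal A_0$ and $l\in\mathcal A$,

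$$\frac4\varepsilon(l_\varepsilon*u_\varepsilon)(k_\varepsilon*u_\varepsilon)\rightharpoonup\mu[\,\overline{\hat l}\,\hat k\,],\qquad\text{and}\qquad\hat k\ge0\ \Longrightarrow\ \mu[\hat k]\ge0. \tag{5.3}$$

The first rule is proved like Lemma 3.2(b). Translating a smooth test function by $\varepsilon z$ changes it by $O(\varepsilon|z|)$, and (5.1) supplies another factor $\varepsilon$.

For the second, note that $k$ is even. For $\varphi\in\mathcal C^1_c(D)$,

$$\int\varphi^2[\hat k]_\varepsilon=\int\varphi u_\varepsilon\,k_\varepsilon*(\varphi u_\varepsilon)+\frac12\iint\big(\varphi(x)-\varphi(x-\varepsilon z)\big)^2u_\varepsilon(x)u_\varepsilon(x-\varepsilon z)\,dk(z)\,dx.$$

The first term is nonnegative by Parseval's equality, and the second is $O(\varepsilon^2)$.

As in (3.6), we find $\mu=\mu[s^2]$ and $\mathbf T_{ee}=\mu-4\mu[\sigma_e]$. In Proposition 3.3 we let $\varepsilon\to0$ and then $R\to\infty$. Since $\sigma_e\ge0$ and $s\ge s^2$, we arrive at

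$$\mathbf T_{ee}\le\mu,\qquad\mathbf T_{e_1e_1}+\mathbf T_{e_2e_2}\ge\tfrac19\mu[s]\ge\tfrac19\mu. \tag{5.4}$$

Lemma 3.1 reads $\mathrm{div}(\frac4\varepsilon T_\varepsilon+g_\varepsilon u_\varepsilon\mathrm{Id})=u_\varepsilon\nabla g_\varepsilon$. As $u_\varepsilon$ converges strongly, we obtain

$$\int\nabla X:d\mathbf T+\int_\Omega\mathrm{div}(gX)\,dx=0\qquad\forall X\in\mathcal C^1_c(D,\mathbb R^N). \tag{5.5}$$

In other words, $\mathrm{div}\,\mathbf T=-g\,Du$, which is a Radon measure.

**5.3. Rectifiability.** We use the following result [4, Proposition 3.1]. *Let $\mathbf T$ be a matrix-valued Radon measure whose divergence is a Radon measure, and suppose that $d\mathbf T/d|\mathbf T|$ has rank at least $\ell$ at $|\mathbf T|$-a.e. point. Then $|\mathbf T|\ll\mathcal H^\ell$, and the restriction of $|\mathbf T|$ to the points of positive upper $\ell$-density is concentrated on an $\ell$-rectifiable set.*

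By (5.4), the measures $|\mathbf T|$ and $\mu$ are comparable, and the second smallest eigenvalue of $d\mathbf T/d\mu$ is at least $1/18$. The result therefore applies with $\ell=N-1$. By section 5.1, the density is positive on the whole of $\Sigma$. In view of (5.2), this proves (i). We can now write $\mathbf T=\tau\,\mathcal H^{N-1}\llcorner\Sigma$, and (5.5) becomes (1.4).

At almost every $x\in\Sigma$, the blow-up of $\mathbf T$ is $\tau(x)\mathcal H^{N-1}\llcorner\nu(x)^\perp$. Since $|Du|\le\mathcal H^{N-1}\llcorner\Sigma$, we also have $r^{2-N}|\mathrm{div}\,\mathbf T|(B(x,r))\to0$. The blow-up is thus divergence free, which means that $\tau\nu=0$. Taking $e_1=\nu$ in (5.4) gives (1.3), and (iii) is proved.

**5.4. The reduced boundary.** Let $e$ belong to a countable dense set of unit vectors. Define

$$v^\pm(x)=\int_0^\infty e^{-t}u_\varepsilon(x\pm\varepsilon te)\,dt,\qquad v^e=\tfrac12(v^++v^-).$$

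The symbol associated with $u_\varepsilon-v^e$ is $s_e=(\xi\cdot e)^2/(1+(\xi\cdot e)^2)$. Since $0\le v^\pm\le1$,

$$\varepsilon|\partial_ev^e|=\tfrac12|v^+-v^-|\le\min(v^e,1-v^e)\le|u_\varepsilon-v^e|.$$

Put $\Psi(t)=4\int_0^t\min(y,1-y)\,dy$. Then $|\partial_e\Psi(v^e)|\le\frac4\varepsilon(u_\varepsilon-v^e)^2$, and $\Psi(v^e)\to u$ in $L^1_{\rm loc}$. Hence $|\partial_eu|\le\mu[s_e^2]$. Moreover,

$$s^2-s_e^2\ge s(s-s_e)\ge s(1-s)^2\big(|\xi|^2-(\xi\cdot e)^2\big).$$

The right-hand side is the sum of the $\sigma_{e'}$ over an orthonormal basis of $e^\perp$. By (5.3),

$$0\le(N-1)\mu-\mathrm{tr}\,\mathbf T+\mathbf T_{ee}\le4\big(\mu-|\partial_eu|\big).$$

We take densities on $\partial^*\Omega$ and let $e\to\nu(x)$. This gives (iv).

In particular, $\mu\ge|Du|$. Under the assumption of (v) we also have $\mu(D)\le|Du|(D)$, so $\mu=|Du|$. Then $\mathcal H^{N-1}(\Sigma\setminus\partial^*\Omega)=0$ by (5.2), and $\theta=1$. Now (iv) and (1.3) force $\tau=\mathrm{Id}-\nu\otimes\nu$, and (1.5) follows. $\square$

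**6. Spurious stationary sets.** We prove Theorem 1.3 by perturbing two one-dimensional stationary sets, which are computed in Appendix B. We use the function $j(t)=\frac12(2-t)e^{-t}$.

**6.1. A ball with the wrong curvature.** Consider the subset $]-\infty,-\ell_1[\,\cup\,]0,\ell_2[$ of the line. By (B.1), the values of $\phi$ at its three boundary points coincide if and only if

$$j(\ell_1+\ell_2)-j(\ell_2)=0,\qquad j(\ell_1+\ell_2)-j(\ell_1)=0.$$

Appendix B provides a solution $\ell_1=\ell_2=\ell\in\,]2,5/2[$. The Jacobian at this point is $j'(\ell)(2j'(2\ell)-j'(\ell))$. It is nonzero, because $j'(\ell)<0<j'(2\ell)$.

In $\mathbb R^N$, at unit scale, take the radial set

$$B_{\varrho-\ell_1}\cup(B_{\varrho+\ell_2}\setminus B_\varrho),\qquad\varrho=1/\varepsilon.$$

Since $G\in W^{1,1}$, the radial profile of $\phi$, shifted by $\varrho$, converges in $\mathcal C^1_{\rm loc}$ to the one-dimensional profile as $\varepsilon\to0$. The convergence is uniform for $(\ell_1,\ell_2)$ near $(\ell,\ell)$. By Brouwer's degree, there are parameters $(\ell_1,\ell_2)\to(\ell,\ell)$ for which $\phi$ takes a common value $-\gamma_\varepsilon$ on the three spheres, and $\gamma_\varepsilon\to0$.

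The limit profile has the correct strict signs and simple zeros, and $|\phi-(1-2u)|\le Ce^{-d/2}$ by (4.1). Hence (3.2) holds in $\mathbb R^N$ for small $\varepsilon$. After scaling by $\varepsilon$ we obtain $(\varepsilon,g_\varepsilon)$-stationary sets $\Omega_\varepsilon\to B_1$, with $g_\varepsilon=4\gamma_\varepsilon/\varepsilon$.

By dominated convergence, $\mu_\varepsilon\rightharpoonup\theta_*\mathcal H^{N-1}\llcorner\partial B_1$, with $\theta_*$ given by (B.2). Testing Lemma 3.1 with $X(x)=x$ gives

$$Ng_\varepsilon|\Omega_\varepsilon|=-\frac4\varepsilon\int\mathrm{tr}\,T_\varepsilon.$$

By (4.1), this test is legitimate and the right-hand side is bounded. Theorem 1.2 therefore applies along subsequences. The gradients in (3.1) are radial, so $\tau=\theta_*(\mathrm{Id}-\nu\otimes\nu)$. Equation (1.4) then forces $g_\varepsilon\to-(N-1)\theta_*$, whereas (1.5) would require the limit $-(N-1)$. This proves (a).

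**6.2. An anisotropic tension.** We first work in the plane with $\varepsilon=1$. By Appendix B, the strip $\{|x_2|<1\}$ is stationary with $\gamma=0$, and its profile $\phi_*$ satisfies $\phi_*'(1)=(3-e^{-2})/2$. For $k>0$ and a small, even, continuous, $2\pi$-periodic function $\psi$, set

$$\Omega_{k,\psi}=\{|x_2|<1+\psi(kx_1)\}.$$

Since $G\in W^{1,1}$, the associated function $\phi$ tends to $\phi_*$ in $\mathcal C^1(\mathbb R^2)$ as $\|\psi\|_\infty\to0$. Consequently $\{\phi<0\}=\Omega_{k,\mathcal T(k,\psi)}$, where $\mathcal T(k,\psi)$ is bounded in $\mathcal C^1$, locally uniformly in $k$. The map $\mathcal T$ is continuous and compact for the supremum norm, $\mathcal T(k,0)=0$, and its fixed points give stationary sets.

The map $t\mapsto G(\cdot,t)$ is continuous with values in $L^1(\mathbb R)$. Hence

$$\phi(x_1,1)=-2\int\big(G(y,0)+G(y,2)\big)\psi(k(x_1-y))\,dy+o(\|\psi\|_\infty).$$

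It follows that $\mathcal T(k,\cdot)$ is differentiable at $0$. With $b=\sqrt{1+k^2}$, the symbol of $G(\cdot,t)$ at frequency $k$ is $e^{-b|t|}\big(\frac1b-\frac{1+b|t|}{4b^3}\big)$. The derivative therefore has the eigenfunctions $\cos(n\,\cdot)$, $n\ge0$, with eigenvalues $\Lambda(nk)$, where

$$\Lambda(k)=\frac4{3-e^{-2}}\Big[\Big(\frac1b-\frac1{4b^3}\Big)+e^{-2b}\Big(\frac1b-\frac1{2b^2}-\frac1{4b^3}\Big)\Big].$$

For $b\ge1$, the $b$-derivatives of the two summands are at most $-1/(4b^2)$ and $e^{-2b}/(4b^2)$, respectively. Thus $\Lambda$ decreases strictly from $\Lambda(0)=(3+e^{-2})/(3-e^{-2})>1$ to $0$.

Let $k_0$ solve $\Lambda(k_0)=1$. The Leray–Schauder index of the fixed point $0$ changes sign when $k$ crosses $k_0$. By homotopy invariance, as in Krasnosel'skii's bifurcation theorem [13], there are arbitrarily small nonzero fixed points with $k$ near $k_0$. They are not constant, because $\Lambda(0)\ne1$.

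Fix one of them and let $\Omega_\varepsilon=\varepsilon(\Omega_{k,\psi}\times\mathbb R^{N-2})$. These sets are $(\varepsilon,0)$-stationary, their energies are locally bounded, and $\Sigma=\{x_2=0\}$. The states do not depend on $x_3$, so $\tau_{33}=\theta$. By Parseval's equality on a period cell, $\theta-\tau_{11}$ is a positive multiple of

$$\sum_{\xi_1\in k\mathbb Z}\int\sigma_{e_1}(\xi)\,|\hat u(\xi)|^2d\xi_2,$$

where $u$ is the characteristic function of $\Omega_{k,\psi}$. This quantity is positive, since $u$ depends on $x_1$. Hence $\tau_{11}<\tau_{33}$, which proves (b). $\square$

**7. Conclusion.** Under an energy bound and a Sobolev bound on the forcing, the sets selected by the topological derivative of $\mathrm{Per}_\varepsilon$ converge, up to a subsequence, to a rectifiable membrane in equilibrium. The limit satisfies the classical optimality condition when no energy is lost. The examples show that the stopping test of [2] alone does not guarantee this.

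The results concern the second order filter used in the algorithm of [2] and the interior of $D$. We have not treated the higher order filters, the contact with $\partial D$, or forcing terms that are discontinuous across the interface, as in two-phase elasticity. We also leave open whether a stability assumption excludes the examples of section 6.

**Appendix A. Reduction to the whole space.** Extend $u$ by zero outside $D$. Let $z_1$ and $z_2$ be the differences between the states (1.1) and their whole-space counterparts. They are bounded by $2$, and in $D$

$$-\varepsilon^2\Delta z_1+z_1=0,\qquad-\varepsilon^2\Delta z_2+z_2=z_1.$$

Suppose that $-\varepsilon^2\Delta z+z=F$ in a ball $B=B(x,\delta)\subset\subset D$. Comparison with the solution $y\mapsto\sum_i\cosh((y_i-x_i)/\varepsilon)$ of the homogeneous equation gives

$$|z(x)|\le\sup_B|F|+2Ne^{-\delta/(\sqrt N\varepsilon)}\sup_B|z|.$$

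We apply this to $z_1$, then to $z_2$, and use interior gradient estimates. Both functions are $O(e^{-c/\varepsilon})$ in $\mathcal C^1(\overline{D'})$ for each $D'\subset\subset D$, uniformly in $\Omega$. Hence (1.2) holds in $D'$ for the whole-space states, with $g$ replaced by $g+\frac8\varepsilon(z_2-z_1)$. The energy densities also differ by an exponentially small amount.

**Appendix B. One-dimensional profiles.** On the line, $G(x)=\frac14(3-|x|)e^{-|x|}$. For the half-line $]-\infty,0[$ we obtain

$$\phi_0(x)=\mathrm{sgn}(x)\big(1-j(|x|)\big),\qquad w_0(x)=-\tfrac12\mathrm{sgn}(x)e^{-|x|}. \tag{B.1}$$

Other profiles follow by superposition. We shall use $j'(t)=\frac12(t-3)e^{-t}$, and the fact that $j''(t)=\frac12(4-t)e^{-t}$ is positive on $[0,4[$ and decreasing on $[0,5]$.

*Two interfaces.* For the set $]-1,1[$ the profile $\phi_*$ is even. On $[-1,1]$ it equals $-1+j(1-x)+j(1+x)$, which is strictly convex and vanishes at $\pm1$. For $y>0$,

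$$\phi_*(1+y)=1-e^{-y}+\tfrac12(1-e^{-2})\,ye^{-y}>0.$$

Thus (3.2) holds with $\gamma=0$, and $\phi_*'(1)=(3-e^{-2})/2$.

*Three interfaces.* The equation $j(2\ell)=j(\ell)$ reads $\ell-2=2(\ell-1)e^{-\ell}$. It has a root $\ell\approx2.263$ in $]2,5/2[$. For the set $]-\infty,-\ell[\,\cup\,]0,\ell[$, the profile

$$\phi(x)=\phi_0(x+\ell)-\phi_0(x)+\phi_0(x-\ell)$$

is odd. On $[0,\ell]$ it equals $-1+j(x)+j(\ell-x)-j(x+\ell)$. This function vanishes at both ends and is strictly convex, since $2\ell<5$. For $y>0$,

$$\phi(\ell+y)=1-e^{-y}+\tfrac12(1-e^{-\ell}+e^{-2\ell})\,ye^{-y}>0.$$

Again (3.2) holds with $\gamma=0$, and the three zeros are simple.

Finally, $4\int w_0(x)w_0(x-t)\,dx=(1-t)e^{-t}$ for $t\ge0$. The energy of the last profile is therefore

$$\theta_*=3+4(\ell-1)e^{-\ell}-2(2\ell-1)e^{-2\ell}\approx3.45. \tag{B.2}$$

The second term equals $2(\ell-2)<1$ and exceeds the subtracted term, so $3<\theta_*<4$.
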